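# On the frequentist optimality of Bayes-UCB for Bernoulli bandits: a short Bayesian proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaufmann, Cappé and Garivier showed that, for Bernoulli rewards and uniform priors, the Bayes-UCB algorithm with parameter $c\ge5$ attains the lower bound of Lai and Robbins. This note gives a short, self-contained proof of their theorem, valid for every $c>0$. The difficult step, which is to show that the optimal arm is rarely underestimated, is carried out in the Bayesian model, where it follows from the definition of a posterior probability. A monotone coupling then transfers the bound to the true parameter. The proof needs no lower estimate of binomial tails, no peeling and no self-normalized inequality. Two brief additions cover $c=0$ in the same setting and, for $c>0$, one-parameter exponential families with proper priors of full support.

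## 1 Bayes-UCB and the multiarmed bandit problem

A Bernoulli bandit consists of $K$ arms with unknown means $\theta_1,\dots,\theta_K\in[0,1]$. The $s$-th draw of arm $j$ returns a reward $Y_{j,s}\sim\mathcal B(\theta_j)$, and all these rewards are independent. Write $I_t$ for the arm selected once $t$ rounds have been played, and $N_t(j)$ for the number of draws of arm $j$ in those rounds. With $\theta^*=\max_j\theta_j$, the regret at horizon $n$ is

$$R_n(\theta)=\sum_{j=1}^K(\theta^*-\theta_j)\,\mathbb E_\theta[N_n(j)].$$

Let $d(u,v)=KL(\mathcal B(u),\mathcal B(v))$, and agree that $1/\infty=0$. Lai and Robbins [9] proved that a strategy whose regret is subpolynomial on every problem satisfies $\liminf_n\mathbb E_\theta[N_n(j)]/\log n\ge1/d(\theta_j,\theta^*)$ for each suboptimal arm $j$. A strategy that satisfies the matching upper bound is called asymptotically optimal.

**The algorithm** Give the means independent uniform priors, and let $\pi_j^t$ be the posterior of arm $j$ after $t$ rounds. For a horizon $n\ge3$ and a parameter $c\geq 0$, set

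$$\alpha_t=\frac1{t(\log n)^c}.$$

The Bayes-UCB index $q_j(t)$ of Kaufmann, Cappé and Garivier [6] is the quantile of order $1-\alpha_t$ of $\pi_j^t$. Thus, for $x\in(0,1)$,

$$q_j(t)\le x\iff\pi_j^t\big((x,1]\big)\le\alpha_t.\tag{1}$$

The first arm $I_0$ is arbitrary. For $t\ge1$, the arm $I_t$ maximizes $q_j(t)$, with ties broken in any way. Theorem 1 of [6] states that this policy is asymptotically optimal when $c\ge5$.

**Earlier proofs: where is the difficulty?** The proof of that theorem, given in [7], encloses $q_j(t)$ between two indices of KL-UCB type, using the link between Beta and binomial laws and two-sided estimates of binomial tails. The main work is then to show that the lower index of the optimal arm is rarely too small. This calls on a self-normalized deviation inequality obtained by peeling [2], and is complicated by an exploration rate that decreases with the number of draws. Kaufmann [5] follows the same plan for exponential families.

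Peeling can be avoided with tools developed for other algorithms. The shortest such route that I know is to keep the enclosure and adapt Honda's analysis of KL-UCB+ [4]. One still needs the lower estimate of binomial tails, an inequality comparing two divergences, and a bound on an exponential moment of the empirical divergence, summed over all sample sizes. One could also use the bound of Agrawal and Goyal [1] on the expected inverse of a posterior tail, which rests on detailed binomial computations.

All these routes estimate how small a posterior tail can be as a function of the data. Lemma 1 below removes the need for any such estimate. The rest of the argument uses only Bayes' formula and the Chernoff bound, and the proof is complete at the end of Section 3.

## 2 One arm in the Bayesian model: two bounds on the posterior tail

Consider a single arm with rewards $Y_1,Y_2,\dots$ and partial sums $S_s=Y_1+\dots+Y_s$. Under $\mathbb P_u$, the rewards are i.i.d. with law $\mathcal B(u)$. Under the Bayesian law $\mathbb Q$, a mean $\Theta$ is drawn uniformly from $[0,1]$ and the rewards then follow $\mathbb P_\Theta$. For every event $A$ determined by the rewards,

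$$\mathbb Q(\Theta>x,\,A)=\int_x^1\mathbb P_u(A)\,du.\tag{2}$$

After $s$ rewards the posterior density is proportional to $u^{S_s}(1-u)^{s-S_s}$. Its tail is denoted by

$$p_s(x)=\mathbb Q(\Theta>x\mid Y_1,\dots,Y_s).$$

**Below the true mean, the tail is rarely small** The first bound holds for all sample sizes at once.

**Lemma 1** *For $0<x<\mu\le1$ and $\alpha>0$,*

$$\mathbb P_\mu\big(\exists s\ge0:\ p_s(x)\le\alpha\big)\le\frac{\alpha}{\mu-x}.$$

*Proof.* Let $\tau$ be the first $s$ with $p_s(x)\le\alpha$, and let $A=\{\tau<\infty\}$. The event $\{\tau=s\}$ is determined by $Y_1,\dots,Y_s$, so

$$\mathbb Q(\Theta>x,\,A)=\sum_{s\ge0}\mathbb E_{\mathbb Q}\big[p_s(x)\mathbf 1\{\tau=s\}\big]\le\alpha.\tag{3}$$

Changing an observed reward from $0$ to $1$ reweights the posterior by the increasing function $u/(1-u)$, and so raises the odds of $(x,1]$ against $[0,x]$. Hence each $p_s(x)$ is nondecreasing in the rewards. Realizing $\mathbb P_u$ through $Y_i=\mathbf 1\{U_i\le u\}$, with the same independent uniform variables $U_i$ for all $u$, shows that $\mathbb P_u(A)$ is nonincreasing in $u$. By (2) and (3),

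$$(\mu-x)\,\mathbb P_\mu(A)\le\int_x^\mu\mathbb P_u(A)\,du\le\alpha.\qquad\square$$

Both ingredients are classical. Inequality (3) is the usual bound on misleading posterior probabilities under optional stopping (see Kerridge [8]). It is a form of Ville's inequality [11] and is related to the mixture method of Robbins [10]. Monotonicity in the parameter is a standard device in one-sided testing; see [3] for a recent sequential use. The contribution of this note is to combine the two in the analysis of Bayes-UCB.

**Above the empirical mean, the tail is exponentially small** For $0<y<1$ and $s\ge1$, the Chernoff bound reads

$$\mathbb P_u(S_s\le ys)\le e^{-s\,d(y,u)}\ \text{ if }u\ge y,\qquad\mathbb P_u(S_s\ge ys)\le e^{-s\,d(y,u)}\ \text{ if }u\le y.\tag{4}$$

Indeed, on the event concerned, the likelihood ratio $(\frac uy)^{S_s}(\frac{1-u}{1-y})^{s-S_s}$ of $\mathbb P_u$ to $\mathbb P_y$ is at most its value at $S_s=ys$, which is $e^{-s\,d(y,u)}$.

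**Lemma 2** *Let $0<y<x<1$ and $s\ge1$. If $S_s\le ys$, then $p_s(x)\le(s+1)e^{-s\,d(y,x)}$.*

*Proof.* Let $k\le ys$ be the value of $S_s$. Since $\mathbb Q(S_s=k)=\binom sk\int_0^1u^k(1-u)^{s-k}\,du=1/(s+1)$, Bayes' formula gives

$$p_s(x)=(s+1)\int_x^1\mathbb P_u(S_s=k)\,du.$$

By (4), the integrand is at most $e^{-s\,d(y,u)}\le e^{-s\,d(y,x)}$. $\square$

## 3 Back to the frequentist problem: optimality of Bayes-UCB

It remains to count the draws of a suboptimal arm. This is done in the standard way, with two fixed thresholds between $\theta_j$ and $\theta^*$, as in [1] and [4]. The case $c\ge5$ of the following statement is Theorem 1 of [6].

**Theorem 1** *Fix a Bernoulli bandit $\theta\in[0,1]^K$ and $\epsilon>0$. If Bayes-UCB is run with uniform priors and parameter $c>0$, then every suboptimal arm $j$ satisfies*

$$\mathbb E_\theta[N_n(j)]\le\frac{1+\epsilon}{KL(\mathcal B(\theta_j),\mathcal B(\theta^*))}\log n+o_{\epsilon,c}(\log n).$$

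*Proof.* Assume that arm $1$ is optimal. Write $S_{i,s}$ and $p_{i,s}$ for the quantities of Section 2 computed from the rewards of arm $i$, so that $\pi_i^t((x,1])=p_{i,N_t(i)}(x)$.

Let $0<D<d(\theta_j,\theta^*)$. By continuity, there are $\theta_j<y<x<\theta^*$ with $d(y,x)>D$. Put $m=\lceil(\log n)/D\rceil$. For $s\ge m$ we have $\log n\le Ds$, hence $\alpha_n\ge(Ds)^{-c}e^{-Ds}$. Since $d(y,x)>D$, it follows that, for $n$ large enough,

$$(s+1)e^{-s\,d(y,x)}\le\alpha_n\quad\text{for all }s\ge m.\tag{5}$$

Suppose that $I_t=j$ for some $t<n$, and let $s=N_t(j)$. If $s\ge m$ and $S_{j,s}\le ys$, then Lemma 2 and (5) give $p_{j,s}(x)\le\alpha_n\le\alpha_t$. By (1) and the choice of $I_t$, this forces $q_1(t)\le q_j(t)\le x$, and therefore $p_{1,N_t(1)}(x)\le\alpha_t$. Distinct draws of arm $j$ have distinct values of $s$, so

$$N_n(j)\le m+\sum_{s\ge1}\mathbf 1\{S_{j,s}>ys\}+\sum_{t=1}^{n-1}\mathbf 1\{\exists r\geq 0:\ p_{1,r}(x)\le\alpha_t\}.\tag{6}$$

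By (4), the first sum has expectation at most $\sum_{s\ge1}e^{-s\,d(y,\theta_j)}\le1/d(y,\theta_j)$. By Lemma 1, the $t$-th term of the second has expectation at most $\alpha_t/(\theta^*-x)$. Thus

$$\mathbb E_\theta[N_n(j)]\le\frac{\log n}{D}+1+\frac1{d(y,\theta_j)}+\frac{1+\log n}{(\theta^*-x)(\log n)^c}.\tag{7}$$

Dividing by $\log n$, letting $n\to\infty$ and then letting $D\uparrow d(\theta_j,\theta^*)$ gives $\limsup_n\mathbb E_\theta[N_n(j)]/\log n\le1/d(\theta_j,\theta^*)$. This proves the theorem. $\square$

The proof includes the boundary cases $\theta_j=0$ and $\theta^*=1$. When $\theta^*<1$ and $c\ge1$, the choice $D=d(\theta_j,\theta^*)/(1+\epsilon)$ in (7) shows that the remainder in Theorem 1 can be taken bounded in $n$.

## 4 Extensions and conclusions

The same argument gives two further results, neither of which is needed for Theorem 1.

**Removing the logarithmic factor** The assumption $c>0$ served only to make the last term of (7) negligible. Applying Lemma 1 at a slightly higher threshold makes it unnecessary.

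**Proposition 1** *Theorem 1 also holds for $c=0$, that is, for quantiles of order $1-1/t$.*

*Proof.* Let $f$ be the posterior density after $s$ rewards, extended by zero outside $(0,1)$. It is log-concave, so $f(u+v)/f(u)$ is nonincreasing in $u\in(0,1)$ for every $v\ge0$. Integrating over $v$ shows that $p_s/f$ is nonincreasing. As $(\log p_s)'=-f/p_s$, the function $\log p_s$ is concave, and it vanishes at $0$. For a fixed $x'\in(x,\theta^*)$, this gives

$$p_s(x')\le p_s(x)^{x'/x}.$$

By Lemma 1 applied at $x'$, the last sum in (6) has expectation at most $(\theta^*-x')^{-1}\sum_{t\ge1}t^{-x'/x}$, which is finite. The rest of the proof is unchanged. $\square$

**Other rewards and other priors** Let $(\nu_u)_{u\in J}$ be a one-parameter exponential family, indexed by its mean $u$ in an open interval $J$. That is, $\nu_u$ has density $w\mapsto e^{\eta(u)w-b(u)}$ with respect to a fixed measure on $\mathbb R$, where $\eta$ is increasing. Now let $d(u,v)=KL(\nu_u,\nu_v)$.

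In this setting, Kaufmann [5] proves asymptotic optimality for $\alpha_t=1/(t(\log t)^c)$ with $c\ge7$ and priors with positive densities. Her index is modified by clipping the empirical means to a known compact interval that contains the true means. The next result applies to the unmodified index.

**Proposition 2** *Let the arms have laws $\nu_{\theta_1},\dots,\nu_{\theta_K}$, with $\theta_i\in J$. Give the means independent proper priors, each assigning positive mass to every nonempty open subinterval of $J$. Let $c>0$, and use either $\alpha_t=1/(t(\log n)^c)$ or $\alpha_t=1/(t(\log t)^c)$ for $t\ge3$, the first three draws being arbitrary. Then, under Bayes-UCB, every suboptimal arm $j$ satisfies*

$$\limsup_{n\to\infty}\frac{\mathbb E_\theta[N_n(j)]}{\log n}\le\frac1{d(\theta_j,\theta^*)}.$$

*Proof.* In Section 2, draw $\Theta$ from the prior $\pi$ of the arm considered. The laws of $(Y_1,\dots,Y_s)$ under $\mathbb Q$ and under all the $\mathbb P_u$ are equivalent, so the posterior is almost surely well defined under each of them. The bound (4) holds by the same likelihood ratio argument.

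Raising $S_s$ by $h>0$ reweights the posterior by the increasing function $e^{h\eta(u)}$, so $p_s(x)$ is again nondecreasing in $S_s$. The laws $\nu_u$ have monotone likelihood ratio and therefore increase stochastically with $u$. Applying their quantile functions to the $U_i$ gives a monotone coupling. The proof of Lemma 1 then applies, with $\pi((x,\mu])>0$ in place of $\mu-x$.

To replace Lemma 2, take $D,y,x$ as in Section 3 and choose $z\in(y,x)$ with $d(z,x)>D$. Let $B_s=\{ys<S_s\le zs\}$. The law of large numbers and Fatou's lemma give $\liminf_s\mathbb Q(B_s)\ge\pi((y,z))>0$. If $p$ is a value taken by $p_s(x)$ when $S_s\le ys$, then $p_s(x)\ge p$ on $B_s$. Hence, by (4),

$$p\,\mathbb Q(B_s)\le\mathbb E_{\mathbb Q}\big[p_s(x)\mathbf 1_{B_s}\big]=\mathbb Q(\Theta>x,\,B_s)\le e^{-s\,d(z,x)}.$$

So there is a constant $C$ such that, for all large $s$, the inequality $S_s\le ys$ implies $p_s(x)\le Ce^{-s\,d(z,x)}$.

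This bound can replace the left side of (5). Inequality (6) follows for large $n$, with its last sum starting at $t=3$, since the rounds it counts satisfy $t\ge m\geq 3$. Both choices of $\alpha_t$ satisfy $\sum_{t=3}^n\alpha_t=o(\log n)$, so the proof ends as before. $\square$

The frequentist optimality of Bayes-UCB can thus be proved without first converting its index into a frequentist confidence bound. The optimal arm is protected because a posterior probability remains valid at a stopping time and increases with the rewards. The Kullback-Leibler divergence enters only through the suboptimal arm, where it produces the constant of Lai and Robbins.
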